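# An exact condition for the uniqueness of dynamic Groves mechanisms on equicontinuous domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when dynamic Groves mechanisms are the only periodic ex-post incentive compatible mechanisms that implement a given outcome efficient policy. Values are private and bounded, types are Markov on Borel spaces with independent transitions, and total valuations are equicontinuous. For history-dependent, universally measurable transfers, a recursion on the primitives gives the largest possible departure from the Groves form, and hence a necessary and sufficient condition for uniqueness. A second formula does the same for stationary transfers when the other players' transitions have a dominating measure. The condition of Yoon (2020) is sufficient on his domain but not necessary. With connected type spaces and $m\ge2$ actions, uniqueness holds at every discount factor below $1/m$, and this bound is sharp. In smooth, stochastically monotone, one-dimensional environments with strict single crossing, it holds exactly when the discount factor times the spectral radius of an impulse response operator is less than one.

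Keywords: Groves mechanism, dynamic mechanism design, payoff equivalence, impulse response

## 1 Introduction

Many results on efficient mechanisms rest on the fact that such mechanisms must take the Groves form. Green and Laffont (1977) proved this for rich domains of valuations, Holmström (1979) for smoothly connected domains, and Carbajal (2010) for a class of nondifferentiable valuations. When private information changes over time, the corresponding class is that of dynamic Groves mechanisms. It contains the mechanisms of Bergemann and Välimäki (2010) and the team mechanism of Athey and Segal (2013), and Cavallo (2008) proved its uniqueness on unrestricted domains.

The closest work to ours is Yoon (2020). His Theorem 2 assumes that type spaces are open connected Euclidean sets and that total valuations are equi-Lipschitz and directionally differentiable. It asserts that uniqueness among stationary transfer rules is equivalent to a condition on directional derivatives, called Property A. We replace these assumptions by equicontinuity on arbitrary Borel type spaces, admit history-dependent transfers, and obtain an exact condition. The sufficiency half of Yoon's theorem extends to this larger class of mechanisms. The necessity half is false: Property A can fail at every type although uniqueness holds.

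Section 2 sets up the model. Section 3 first computes the largest departure from the Groves form that incentive compatibility permits (Theorem 1). It does the same for stationary transfers when the other players' transitions are dominated (Theorem 2). It then shows that patience alone can destroy uniqueness. With connected type spaces and $m\ge2$ actions, uniqueness is guaranteed exactly for discount factors below $1/m$ (Theorem 3). For smooth one-dimensional environments with stochastic monotonicity and strict single crossing, we identify the critical discount factor of each environment, and find different criteria for stationary and general transfers (Theorem 4). Section 4 concludes.

These are results on payoff equivalence. In static models, Chung and Olszewski (2007) relate payoff equivalence to connectedness, and Heydenreich *et al.* (2009) characterize it by shortest paths. Theorem 1 reduces to the latter criterion for efficient rules when transitions do not depend on current types. Its proof combines the dual view of incentive constraints in Rochet (1987) and Rahman (2024), who also applies it to revenue equivalence, with the recursive method of Abreu *et al.* (1990) and Fernandes and Phelan (2000). In dynamic models, Pavan *et al.* (2014), Skrzypacz and Toikka (2015) and Tian (2026) derive sufficient conditions from envelope formulas. They cover Bayesian incentives and inefficient rules, which we do not. Theorem 4 shows that, in its setting, a summability condition on impulse responses of the kind imposed by Pavan *et al.* is also necessary.

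## 2 The Dynamic Groves Mechanism

### 2.1. The environment

Players $i=1,\dots,n$ interact in periods $t=0,1,\dots$. In each period player $i$ privately observes a type $\theta_i^t\in\Theta_i$, an action $a^t\in A$ is chosen, and $i$ pays $z_i^t$. The sets $\Theta_i$ and $A$ are Borel subsets of complete separable metric spaces. Player $i$'s payoff is
$$\sum_{t\ge0}\delta^t\bigl(v_i(\theta_i^t,a^t)-z_i^t\bigr),$$
where $0<\delta<1$ and $v_i$ is bounded and Borel. Given the profile $\theta$ and the action $a$, next period's types are drawn independently from Borel stochastic kernels $p_i(\cdot|\theta_i,a)$. We write $P(\cdot|\theta,a)$ for their product.

### 2.2. Mechanisms and the outcome efficient policy

As in Yoon (2020), we take as given a bounded Borel welfare function $W$ and a Borel decision rule $a^*$ that solve the Bellman equation:
$$W(\theta)=Q(\theta,a^*(\theta))=\max_{a}Q(\theta,a),\qquad Q(\theta,a)=\sum_jv_j(\theta_j,a)+\delta\int W(\theta')P(d\theta'|\theta,a).$$
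All mechanisms below are direct, have public reports, and apply this $a^*$ to the current reports.

A history $h$ is a finite sequence of past report profiles. A transfer rule $z_i(h,\theta)$ is a universally measurable function of the history and the current reports, so Borel rules are included. We require the expected discounted sum of $|z_i|$ to be finite from every $(h,\theta)$, under truth-telling and under every one-period deviation. The rule is *stationary* if it does not depend on $h$.

Let $V_i(\theta)$ and $Z_i(h,\theta)$ be $i$'s expected discounted valuation and payment under truth-telling, and put $U_i=V_i-Z_i$. A mechanism is *periodic ex-post incentive compatible*, or simply incentive compatible, if at every $(h,\theta)$ no pure or randomized reporting strategy gives any player $i$ more than $U_i(h,\theta)$ when the others are truthful. For bounded transfers, the unimprovability principle reduces this requirement to one-period deviations.

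### 2.3. The Groves form and the incentive constraints

Define the total distribution rule
$$\Phi_i(h,\theta)=Z_i(h,\theta)+\sum_{j\ne i}V_j(\theta)=W(\theta)-U_i(h,\theta).$$

**Definition 1.** A mechanism is a *dynamic Groves mechanism* if $\Phi_i(h,\theta)$ is independent of $\theta_i$ for all $i$ and $h$. *Uniqueness holds for player $i$* if $\Phi_i$ has this form in every incentive compatible mechanism. *Stationary uniqueness holds for $i$* if it has this form in every stationary incentive compatible mechanism.

For stationary transfers, this is Yoon's definition of a dynamic Groves mechanism. The team mechanism has $\Phi_i=0$ and is incentive compatible by the Bellman equation. Player $i$'s constraints involve only $z_i$, so uniqueness can be studied one player at a time.

From now on fix $i$. Write $X=\Theta_i$, $S=\Theta_{-i}$, $p=p_i$ and $q=\prod_{j\ne i}p_j$, and drop the subscript from $U_i$ and $\Phi_i$. If $n=1$, then $S$ is a single point. Write $\langle f,\nu\rangle=\int f\,d\nu$, and let $[x]$ denote the unit mass at $x$.

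Suppose that type $x$ reports $r$ while the others have types $s$. With $a=a^*(r,s)$, put
$$\ell(x,r,s)=W(x,s)-Q((x,s),a),\qquad \Delta(x,r,s)=p(\cdot|x,a)-p(\cdot|r,a),\qquad q_{rs}=q(\cdot|s,a).$$
Thus $\ell\ge0$ is the welfare lost through the misreport. The measure $\Delta$ is the resulting error in the mechanism's forecast of $i$'s next type.

We also use the consistent deviations of Pavan *et al.* (2014) and Yoon (2020). Represent $p(\cdot|x,a)$ as the law of $k(x,a,\omega)$, where $k$ is measurable and the shocks $\omega$ are i.i.d. over time. Starting from $(x^0,r^0,s^0)=(x,r,s)$, let
$$a^t=a^*(r^t,s^t),\qquad x^{t+1}=k(x^t,a^t,\omega^{t+1}),\qquad r^{t+1}=k(r^t,a^t,\omega^{t+1}),$$
and draw $s^{t+1}$ independently from $q(\cdot|s^t,a^t)$. The *total valuation* is
$$V^C(x,r,s)=\mathbb E\sum_t\delta^tv_i(x^t,a^t).$$
(The true type moves with the action actually taken. We read Yoon's definition in this way, as his incentive arguments require.) Define a bounded pseudometric on $X$ by
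$$d(x,y)=2\sup_{r,s}|V^C(x,r,s)-V^C(y,r,s)|.$$

**Lemma 1.** *(a) In an incentive compatible mechanism, $|\Phi(h,x,s)-\Phi(h,y,s)|\le d(x,y)$. Moreover, for all $h,x,r,s$, with $h'=(h,(r,s))$,*
$$\Phi(h,x,s)-\Phi(h,r,s)\le \ell(x,r,s)+\delta\int\langle\Phi(h',\cdot,s'),\Delta(x,r,s)\rangle\,q_{rs}(ds'),\tag{1}$$
$$U(h,x,s)-U(h,r,s)\ge V^C(x,r,s)-V^C(r,r,s).\tag{2}$$

*(b) Every bounded universally measurable solution $\Phi$ of (1) is player $i$'s total distribution rule in an incentive compatible mechanism with bounded transfers. The mechanism can be taken stationary if $\Phi$ does not depend on $h$.*

Proof: See the appendix. *Q.E.D.*

## 3 The Uniqueness Results

### 3.1. The exact condition

Our restriction on the domain is the following.

**Assumption E.** For the chosen representation $k$, the family $\{V^C(\cdot,r,s):r\in X,\ s\in S\}$ is equicontinuous at every point of $X$.

Equivalently, $d$ is continuous. The assumption holds on Yoon's equi-Lipschitz domains and on discrete type spaces. It also holds when the maps $v_i(\cdot,a)$ and $k(\cdot,a,\omega)$ share a modulus of continuity, because the actions $a^t$ do not depend on $x$ and late periods are discounted.

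Fix a countable dense set $X_0\subseteq X$ and a point $x_0\in X_0$. Let
$$\mathcal C=\{f:X\to\mathbb R\ :\ f(x_0)=0,\ |f(x)-f(y)|\le d(x,y)\text{ for all }x,y\}.$$
Under Assumption E and pointwise convergence, $\mathcal C$ is convex, compact and metrizable. Let $\mathcal M$ be the space of finite signed measures on $X$ with total mass zero. For $\nu\in\mathcal M$, the map $f\mapsto\langle f,\nu\rangle$ is continuous by dominated convergence. We use the seminorm $\|\nu\|=\max_{f\in\mathcal C}\langle f,\nu\rangle$.

A *pool* $b=(\mu,r)$ consists of a finitely supported nonnegative measure $\mu$ of types, all of which report $r$. Put $\partial b=\int([x]-[r])\,\mu(dx)$. Starting from $N_0(\nu,s)=\|\nu\|$, define
$$c_t(b,s)=\int\ell(x,r,s)\,\mu(dx)+\delta\int N_t\Bigl(\int\Delta(x,r,s)\,\mu(dx),\,s'\Bigr)q_{rs}(ds'),\tag{3}$$
$$N_{t+1}(\nu,s)=\inf\Bigl\{\sum_jc_t(b_j,s)+\Bigl\|\nu-\sum_j\partial b_j\Bigr\|\Bigr\}.\tag{4}$$
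The infimum is over all finite lists of pools, including the empty list.

One may view $\nu$ as a discrepancy between two populations of types, to be concealed by misreporting. Each pool causes a welfare loss today and leaves a discrepancy to be concealed tomorrow. Whatever is not concealed is charged at $\|\cdot\|$. No transfers appear in the recursion.

**Lemma 2.** *Under Assumption E, the $N_t$ are well defined and decrease to a limit $N$ with $0\le N(\nu,s)\le\|\nu\|$. The limit is universally measurable in $s$. It satisfies $N(\partial b,s)\le c(b,s)$, where $c$ is given by (3) with $N$ in place of $N_t$. Finally,*
$$N(\nu,s)=\max_{f\in K(s)}\langle f,\nu\rangle,\quad\text{where}\quad K(s)=\{f\in\mathcal C:\langle f,\nu'\rangle\le N(\nu',s)\text{ for all }\nu'\in\mathcal M\}.$$

Proof: See the appendix. *Q.E.D.*

The next lemma is the main step. After each report, a single continuation must deter every type that could have made that report.

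**Lemma 3.** *Under Assumption E, there is a universally measurable map $G:\mathcal C\times X\times S\times S\to\mathcal C$ with $G(f,r,s,s')\in K(s')$ such that, whenever $f\in K(s)$,*
$$f(x)-f(r)\le\ell(x,r,s)+\delta\int\langle G(f,r,s,s'),\Delta(x,r,s)\rangle\,q_{rs}(ds')\quad\text{for all }x,r\in X.$$

Proof: See the appendix. *Q.E.D.*

**Definition 2.** *Property B* holds for player $i$ if $N([x]-[y],s)=0$ for all $x,y\in X$ and $s\in S$.

**Theorem 1.** *Suppose that Assumption E holds. For all $x,y\in X$ and $s_0\in S$,*
$$\max\ \{\Phi(h,x,s_0)-\Phi(h,y,s_0)\}=N([x]-[y],s_0),$$
*where the maximum is over all incentive compatible mechanisms and all histories. It is attained in period 0 by a mechanism with bounded transfers. In particular, uniqueness holds for player $i$ if and only if Property B holds for $i$.*

Proof: Take an incentive compatible mechanism. We claim that
$$\langle\Phi(h,\cdot,s),\nu\rangle\le N_t(\nu,s)\quad\text{for all }h,s,\nu,t.$$
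For $t=0$, note that $\Phi(h,\cdot,s)$ differs by a constant from a member of $\mathcal C$, by Lemma 1(a). Suppose that the claim holds for $t$. All types in a pool $b=(\mu,r)$ generate the same history $h'$. Integrating (1) against $\mu$ therefore gives $\langle\Phi(h,\cdot,s),\partial b\rangle\le c_t(b,s)$. Sum over a list of pools, and apply the case $t=0$ to $\nu-\sum_j\partial b_j$. By (4), the claim holds for $t+1$. Letting $t\to\infty$ gives the upper bound.

For attainment, use Lemma 2 to choose $f\in K(s_0)$ with $f(x)-f(y)=N([x]-[y],s_0)$. At the empty history, put $\Phi(\emptyset,\cdot,s_0)=f$ and $\Phi(\emptyset,\cdot,s)=0$ for $s\ne s_0$. Extend $\Phi$ to longer histories by
$$\Phi\bigl((h,(r,s)),\cdot,s'\bigr)=G\bigl(\Phi(h,\cdot,s),r,s,s'\bigr).$$
Since $0\in K(s)$, we have $\Phi(h,\cdot,s)\in K(s)$ for all $h$ and $s$. The function $\Phi$ is bounded and universally measurable, and it satisfies (1) by Lemma 3. Lemma 1(b) supplies the mechanism. *Q.E.D.*

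If transitions do not depend on the current type, then $\Delta=0$. In that case $N([x]-[y],s)$ is the infimum of the total loss $\ell$ along finite chains of misreports from $x$ to $y$. Property B is then the criterion of Heydenreich *et al.* (2009) for an efficient rule.

We next compare Property B with Yoon's condition. His assumptions are that $X$ is an open connected Euclidean set and that the functions $V^C(\cdot,r,s)$ are equi-Lipschitz and have one-sided directional derivatives everywhere. *Property A* requires that, whenever $W(\cdot,s)$ is differentiable at $r$, the left derivative of $V^C(\cdot,r,s)$ at $r$ along any direction be at most the right derivative. His sufficiency argument applies at each history and gives the following.

**Corollary 1.** *Under Yoon's assumptions, Property A implies Property B.*

Proof: Take an incentive compatible mechanism and fix $h,s$. The functions $W(\cdot,s)$ and $\Phi(h,\cdot,s)$ are Lipschitz by (2), so both are differentiable at almost every $r$. For such an $r$, (2) gives
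$$\Phi(h,x,s)-\Phi(h,r,s)\le L(x):=W(x,s)-W(r,s)-V^C(x,r,s)+V^C(r,r,s).$$
Applying (2) to the team mechanism shows that $L\ge0=L(r)$. The one-sided derivatives of $L$ at $r$ in two opposite directions are thus nonnegative, and Property A makes their sum nonpositive. Hence they vanish, and the gradient of $\Phi(h,\cdot,s)$ at $r$ is zero. A Lipschitz function with zero gradient almost everywhere on an open connected set is constant. Theorem 1 now yields Property B. *Q.E.D.*

The converse fails, and with it the necessity half of Theorem 2 of Yoon (2020).

**Example 1.** Let $n=1$, $X=(0,1)^2$, $A=[0,1]$ and $v(x,a)=-x_1|x_2-a|$. Types are i.i.d., with $k(x,a,\omega)=\omega$. Then $a^*(x)=x_2$, $W=0$ and $V^C(x,r)=-x_1|x_2-r_2|$, so Yoon's assumptions hold. Along the direction $(0,1)$, the left derivative of $V^C(\cdot,r)$ at $r$ is $r_1$ and the right derivative is $-r_1$. Property A thus fails at every type.

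Now let type $x$ report $(\varepsilon,x_2)$, and let type $(\varepsilon,x_2)$ report $y$. These two pools conceal $[x]-[y]$ at a cost of at most $\varepsilon$. Hence Property B holds, and every incentive compatible mechanism is a dynamic Groves mechanism.

### 3.2. Stationary transfers

A stationary rule cannot distinguish discrepancies that arise after different histories, so they can offset one another. This leads to a different formula.

A *flow* is a finite nonnegative measure $\mu$ on triples $(x,r,s)$. Define a signed measure on $X\times S$ by
$$\partial\mu=\int\Bigl(([x]-[r])\otimes[s]-\delta\,\Delta(x,r,s)\otimes q_{rs}\Bigr)d\mu.$$
Let $\mathcal F$ be the set of universally measurable $\Psi:X\times S\to\mathbb R$ with $\Psi(\cdot,s)\in\mathcal C$ for every $s$. For a finite signed measure $\xi$ on $X\times S$, put $\|\xi\|=\sup_{\Psi\in\mathcal F}\langle\Psi,\xi\rangle$. Let
$$N^{\rm st}(\nu,s)=\inf_\mu\Bigl\{\int\ell\,d\mu+\|\nu\otimes[s]-\partial\mu\|\Bigr\}.$$

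**Theorem 2.** *Suppose that Assumption E holds and that all $q(\cdot|s,a)$ are absolutely continuous with respect to one probability measure $\lambda$. Then the maximum of $\Phi(x,s_0)-\Phi(y,s_0)$ over stationary incentive compatible mechanisms is $N^{\rm st}([x]-[y],s_0)$. Stationary uniqueness holds for $i$ if and only if this number is zero for all $x,y,s_0$.*

The domination hypothesis holds if $n=1$, if $S$ is countable, or if the other players' transitions have densities.

Proof: Put $\nu=[x]-[y]$. For $\Psi\in\mathcal F$, let $\gamma_\Psi$ denote the right side of (1) with $\Phi=\Psi$. If $\Phi$ comes from a stationary incentive compatible mechanism, then $\Psi=\Phi-\Phi(x_0,\cdot)$ lies in $\mathcal F$. By (1), $\langle\Psi,\partial\mu\rangle\le\int\ell\,d\mu$ for every flow. This gives the upper bound.

For attainment, we may assume that $\lambda(\{s_0\})>0$. Let $S_0=\{s:\lambda(\{s\})=0\}$. Let $\mathcal G$ be $\mathcal F$ with functions identified when their sections agree for $\lambda$-almost every $s$. Give $\mathcal G$ the topology of weak $L^2(\lambda)$ convergence of $\Psi(u,\cdot)$ for each $u\in X_0$. It is a closed convex subset of a product of weakly compact balls, hence compact.

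If the $S$-marginal of $|\xi|$ is absolutely continuous with respect to $\lambda$, then $\Psi\mapsto\langle\Psi,\xi\rangle$ is continuous on $\mathcal G$. Indeed, partitioning $X$ into Borel sets of small $d$-diameter approximates it uniformly by finite sums $\sum_j\int\Psi(u_j,s)w_j(s)\lambda(ds)$, with $u_j\in X_0$ and $w_j\in L^1(\lambda)$.

Consider the convex cone of flows $\mu=\mu'+\mu''$ such that the $S$-marginal of $\mu'$ is absolutely continuous with respect to $\lambda$ and $\mu''$ has finite support in $X\times X\times S_0$. For $(\Psi,(f_s))$ in the compact convex set $\mathcal G\times\mathcal C^{S_0}$, put
$$\begin{aligned}\mathcal L=\langle\Psi(\cdot,s_0),\nu\rangle&+\int\bigl(\gamma_\Psi(u,r,s)-\Psi(u,s)+\Psi(r,s)\bigr)d\mu'\\&+\int\bigl(\gamma_\Psi(u,r,s)-f_s(u)+f_s(r)\bigr)d\mu''.\end{aligned}$$
By domination, $\gamma_\Psi$ does not depend on the version of $\Psi$. The function $\mathcal L$ is affine in $\mu$, and is affine and continuous in $(\Psi,(f_s))$.

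Substituting members of $\mathcal F$ together with their sections shows that $\max\mathcal L\ge N^{\rm st}(\nu,s_0)$ for each $\mu$. By the minimax theorem (fact (F4) in the appendix), one point $(\Psi,(f_s))$ satisfies $\mathcal L\ge N^{\rm st}(\nu,s_0)$ for all $\mu$ in the cone. Taking $\mu=0$ gives $\langle\Psi(\cdot,s_0),\nu\rangle\ge N^{\rm st}(\nu,s_0)$. Scaling $\mu'$ and $\mu''$ shows that each of the two integrals is always nonnegative.

Fix a Borel version of $\Psi$. Let $S_1$ be the analytic set of those $s$ for which $\Psi(u,s)-\Psi(r,s)>\gamma_\Psi(u,r,s)$ for some $u,r$. If $\lambda(S_1)>0$, a measurable selection of such pairs, by (F2), gives a flow $\mu'$ with a negative integral. Hence $\lambda(S_1)=0$. In particular, $S_1\subseteq S_0$ and $s_0\notin S_1$.

It remains to repair $\Psi$ on $S_1$. Point masses $\mu''$ show that $f_s(u)-f_s(r)\le\gamma_\Psi(u,r,s)$ for all $s\in S_0$. For $s\in S_1$, replace $\Psi(u,s)$ by
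$$\psi(u,s)=\inf\sum_{j=1}^T\min\{\gamma_\Psi(u_j,u_{j-1},s),\,d(u_j,u_{j-1})\},$$
where the infimum is over finite chains from $u_0=x_0$ to $u_T=u$. Then $\psi(u,s)\ge f_s(u)$, $\psi(x_0,s)=0$, and
$$\psi(u,s)-\psi(r,s)\le\min\{\gamma_\Psi(u,r,s),d(u,r)\}.$$
The function $\psi$ is universally measurable by (F1), and the replacement leaves $\gamma_\Psi$ unchanged. The modified $\Psi$ thus lies in $\mathcal F$ and satisfies (1) everywhere. Lemma 1(b) completes the proof. *Q.E.D.*

### 3.3. The critical discount factor

In a static model with finitely many actions and continuous valuations, a connected type space suffices for uniqueness (Chung and Olszewski, 2007). In a dynamic model the discount factor matters as well. For $a$ in the range of $a^*(\cdot,s)$, let
$$\kappa(a,s)=\sup\{|p(D|x,a)-p(D|y,a)|:D\text{ Borel},\ a^*(x,s)=a^*(y,s)=a\}\le1.$$

**Theorem 3.** *Suppose that Assumption E holds, $X$ is connected, and $a^*(\cdot,s)$ has countable range for each $s$. If $\delta\sup_s\sum_a\kappa(a,s)<1$, uniqueness holds for $i$. In particular, it holds if there are $m$ actions and $\delta<1/m$.*

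*For every $m\ge2$ and $\delta\ge1/m$, even stationary uniqueness fails in some environment that has $m$ actions and an interval of types and satisfies Assumption E.*

Proof: Take an incentive compatible mechanism. Let $R$ be the supremum of $\Phi(h,x,s)-\Phi(h,y,s)$ over all $h,x,y,s$. It is finite by Lemma 1(a). If $a^*(x,s)=a^*(r,s)=a$, then $\ell(x,r,s)=0$, and (1) gives
$$\Phi(h,x,s)-\Phi(h,r,s)\le\delta\kappa(a,s)R.$$
The range of the continuous function $\Phi(h,\cdot,s)$ is an interval. We have covered it by countably many sets with diameters at most $\delta\kappa(a,s)R$, so its length is at most $\delta R\sum_a\kappa(a,s)$. Taking the supremum over $h$ and $s$ forces $R=0$. Example 2 below proves the last statement. *Q.E.D.*

For one-dimensional types we can locate the critical discount factor of a given environment. Let $X$ be a bounded interval, let $F(y|x,a)$ be the distribution function of $p(\cdot|x,a)$, and let $d_A$ be the metric of $A$. We impose three conditions.

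**(S1)** The kernel $p$ has a Borel density $\varphi(y|x,a)$. Both $v_i$ and $\varphi$ are differentiable in $x$ with uniformly bounded derivatives, and $\partial_xF\le0$.

**(S2)** The kernel $q$ has a bounded Borel density $\chi(s'|s,a)$ with respect to a probability measure $\lambda$.

**(S3)** The function $J(y,s'|x,s,a)=-\partial_xF(y|x,a)\,\chi(s'|s,a)$ is Lipschitz in $a$, uniformly in its other arguments. For some $c_0>0$ and all $x,r,s$,
$$\ell(x,r,s)\ge c_0\Bigl|\int_r^xd_A\bigl(a^*(u,s),a^*(r,s)\bigr)du\Bigr|.$$

The Lipschitz requirement is automatic when $A$ is finite. The inequality is a strict single crossing condition. By the envelope formula for $W$, it holds if $A\subseteq\mathbb R$ and $\partial_xQ((x,s),a)-c_0a$ is nondecreasing in $a$.

Define
$$M_ag(x,s)=\iint g(y,s')J(y,s'|x,s,a)\,dy\,\lambda(ds'),\qquad Mg(x,s)=M_{a^*(x,s)}g(x,s).$$
The *impulse response operator* $M$ has a bounded nonnegative kernel. It is therefore a positive compact operator on $L^2(dy\otimes\lambda)$. Let $\rho$ be its spectral radius.

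**Theorem 4.** *Suppose that $X$ is a bounded interval and (S1)–(S3) hold.*

*(a) Uniqueness holds for $i$ if and only if $\delta\rho<1$.*

*(b) Stationary uniqueness holds for $i$ if and only if $1/\delta$ is not an eigenvalue of $M$.*

Proof: Let $\Psi$ be universally measurable and uniformly Lipschitz in its first argument, with derivative $g$ in that argument. Integration by parts gives
$$\int\langle\Psi(\cdot,s'),\Delta(x,r,s)\rangle\,q_{rs}(ds')=\int_r^xM_{a^*(r,s)}g(u,s)\,du.\tag{5}$$
The difference quotients of $F$ in $x$ are bounded. By dominated convergence, the left side of (5) has derivative $Mg(r,s)$ at $x=r$.

*Sufficiency.* Take an incentive compatible mechanism. By (S1), the functions $Q((\cdot,s),a)$ are differentiable and uniformly Lipschitz, so $W(\cdot,s)$ is uniformly Lipschitz. Both $\ell(x,r,s)$ and the total variation of $\Delta(x,r,s)$ are then at most a constant times $|x-r|$. Since $d$ is bounded, Lemma 1(a) shows that all $\Phi(h,\cdot,s)$ have a common Lipschitz constant $C$. Let $g(h,\cdot,s)$ be the derivative, set to zero where it does not exist.

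Let $r$ be an interior point at which $W(\cdot,s)$ and $\Phi(h,\cdot,s)$ are differentiable. The function $\ell(\cdot,r,s)$ is differentiable and minimal at $r$, and (1) is an equality at $x=r$. Hence, for every $h,s$ and almost every $r$,
$$g(h,r,s)=\delta\,M[g(h',\cdot,\cdot)](r,s).\tag{6}$$
By induction, $|g(h,\cdot,s)|\le C\delta^tM^t1(\cdot,s)$ almost everywhere, for all $h,s,t$. Because the kernel is bounded, $\sup M^t1$ is at most a constant times the operator norm of $M^{t-1}$. If $\delta\rho<1$, the bound on $|g|$ tends to zero, so each $\Phi(h,\cdot,s)$ is constant.

If the mechanism is stationary, (6) reads $g=\delta Mg$. When $1/\delta$ is not an eigenvalue, $g=0$ in $L^2$, so $Mg$ vanishes at every point. By (6), $g(\cdot,s)=0$ almost everywhere for every $s$.

*Necessity.* Suppose that $M$ has a real eigenvalue $\eta\ge1/\delta$, with real eigenfunction $g$. Replacing $g$ by $Mg/\eta$, we may assume that $g$ is bounded and Borel and that $Mg=\eta g$ everywhere. For histories of length $t$, put
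$$\Phi(h,x,s)=\varepsilon(\delta\eta)^{-t}\int_{x_0}^xg(u,s)\,du.$$
This function is bounded, and for some $s$ it is not constant in $x$. By (5), inequality (1) becomes
$$\frac{\varepsilon(\delta\eta)^{-t}}{\eta}\int_r^x\bigl(M_{a^*(u,s)}g-M_{a^*(r,s)}g\bigr)(u,s)\,du\le\ell(x,r,s).$$
By (S3), this holds for all $t,x,r,s$ once $\varepsilon>0$ is small. Lemma 1(b) gives an incentive compatible mechanism that is not a dynamic Groves mechanism.

The mechanism is stationary if $\eta=1/\delta$, which proves (b). If $\delta\rho\ge1$, the Krein–Rutman theorem (F5) allows us to take $\eta=\rho$, which proves (a). *Q.E.D.*

When $\varphi>0$, $M^t1$ is the expected product of $t$ successive factors $-\partial_xF/\varphi$ along the efficient path. This is the expected period-$t$ impulse response of Pavan *et al.* (2014). The sum $\sum_t\delta^tM^t1$ is bounded if $\delta\rho<1$. Otherwise it diverges somewhere, since an eigenfunction for $\rho$ with $|g|\le1$ satisfies $\rho^t|g|\le M^t1$. Thus uniqueness is equivalent here to summability of the discounted expected impulse responses.

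**Example 2.** Let $n=1$ and $X=[-\frac12,\frac12]$. Divide $X$ into $m\ge2$ closed intervals of equal length. Let $A$ be the set of their midpoints, and let $X_a$ be the interval with midpoint $a$. The valuation is $v(x,a)=ax-a^2/2$.

Let $\alpha_+$ be a probability measure on $X$ and $\alpha_-$ its mirror image, and suppose that the mean of $\alpha_+$ exceeds that of $\alpha_-$ by $\beta\in(0,1]$. Fix $\sigma\in(0,m]$. Take a nondecreasing Lipschitz function $\zeta:\mathbb R\to[0,1]$ with $\zeta(u)=\frac12+\sigma u$ for $|u|\le\frac1{2m}$, and put
$$p(\cdot|x,a)=\zeta(x-a)\,\alpha_++\bigl(1-\zeta(x-a)\bigr)\alpha_-.$$

Let the shock consist of a draw from each of $\alpha_+$ and $\alpha_-$, together with a uniform variable that selects between them. Two true types $x,y$ with the same reports then coincide from period 1 onward, except with probability $|\zeta(x-a)-\zeta(y-a)|$. Total valuations are therefore equi-Lipschitz, and Assumption E holds.

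The function $w=\max_av(\cdot,a)$ is even, so it has the same mean under $\alpha_+$ and $\alpha_-$. Hence $W-w$ and $Q-v$ are constant, and $a^*$ chooses a nearest midpoint, whatever the value of $\delta$. For $a=a^*(r)$, comparison with the adjacent action gives $\ell(x,r)\ge\operatorname{dist}(x,X_a)/m$.

Suppose that $\delta\sigma\beta=1$. For $\Phi(x)=\varepsilon x$, inequality (1) reads
$$\varepsilon\Bigl(x-r-\frac{\zeta(x-a)-\zeta(r-a)}{\sigma}\Bigr)\le\ell(x,r).$$
The expression in parentheses is uniformly Lipschitz in $x$ and vanishes on $X_a$. The inequality therefore holds for small $\varepsilon>0$, and stationary uniqueness fails. By formula (7) below, the mechanism simply charges $\varepsilon a$ whenever action $a$ is taken. For any $\delta\ge1/m$, the choice $\beta=1$ and $\sigma=1/\delta$ completes the proof of Theorem 3.

The failure also occurs with smooth transitions of full support. If $\sigma<m$ and $\beta<1$, take $\zeta$ smooth and let $\alpha_\pm$ have densities proportional to $e^{\pm\tau y}$ for a suitable $\tau>0$. Conditions (S1)–(S3) hold. Writing $F_\pm$ for the distribution functions of $\alpha_\pm$, we have
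$$Mg=\sigma\int g(y)\bigl(F_-(y)-F_+(y)\bigr)dy.$$
The only nonzero eigenvalue is $\rho=\sigma\beta$. For instance, with $m=2$ and $\sigma\beta=3/2$, Theorem 4 gives three regimes:

- If $\delta<2/3$, every incentive compatible mechanism is a dynamic Groves mechanism.
- If $\delta=2/3$, some stationary incentive compatible mechanism is not.
- If $\delta>2/3$, every stationary one is, but some nonstationary one is not.

Restricting attention to stationary transfers therefore entails a loss of generality.

## 4 Conclusion

For equicontinuous total valuations on Borel type spaces, Property B is necessary and sufficient for the uniqueness of dynamic Groves mechanisms, and $N$ measures the extent of any failure. Uniqueness can fail through patience alone, even with two actions, affine valuations and smooth transitions.

Three restrictions remain. The mechanisms constructed for Theorems 1 and 2 are universally measurable, and we have not shown that they can be taken Borel. The stationary formula assumes dominated transitions for the other players. The spectral criterion is proved only for one-dimensional types under (S1)–(S3).

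## Appendix

A function on a Borel space is *lower semianalytic* if its strict sublevel sets are analytic. We use the following standard facts. Facts (F1)–(F3) are in Chapter 7 of Bertsekas and Shreve (1978).

**(F1)** Borel functions are lower semianalytic, and lower semianalytic functions are universally measurable. Lower semianalyticity is preserved by sums, countable infima, infima over a variable in a Borel space, and integration against Borel stochastic kernels. Universal measurability is preserved by composition and by such integration.

**(F2)** Let $D$ be a closed subset of the product of a metric space and a compact metric space. Its projection on the first factor is closed. Any continuous function on $D$ has a maximizer over each nonempty section that is Borel in the first coordinate. An analytic subset of a product of Borel spaces has a universally measurable selector on its projection.

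**(F3)** A Borel family of probability measures on a product of Borel spaces has conditional distributions that are jointly Borel in the parameter and the conditioning variable.

**(F4)** (Fan, 1953.) Let a real function on the product of a compact convex set and a convex set be affine in each variable and continuous in the first. Then $\max\inf=\inf\max$, with the maximum over the first variable.

**(F5)** (Krein and Rutman, 1948.) If a positive compact operator on $L^2$ has positive spectral radius, that radius is an eigenvalue.

**Proof of Lemma 1:** (a) Type $x$ can generate the reports $r^t$ of a consistent deviation by drawing $r^{t+1}$ from its conditional law given $(x^t,r^t,a^t,x^{t+1})$. The process $(r^t,s^t)$ then has the law of truthful play from $(r,s)$. The deviation pays $V^C(x,r,s)-Z_i(h,r,s)$, which gives (2).

Exchanging $x$ and $r$ shows that $|U(h,x,s)-U(h,r,s)|\le d(x,r)/2$. The same bound holds for $W$, which is the payoff in the team mechanism. The bound on $\Phi=W-U$ follows.

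Let $a=a^*(r,s)$. If type $x$ reports $r$ once and is truthful afterwards, he receives
$$U(h,r,s)+v_i(x,a)-v_i(r,a)+\delta\int\langle U(h',\cdot,s'),\Delta(x,r,s)\rangle\,q_{rs}(ds').$$
The same expression with $W$ in place of $U$ equals $Q((x,s),a)$. His payoff is therefore
$$Q((x,s),a)-\Phi(h,r,s)-\delta\int\langle\Phi(h',\cdot,s'),\Delta(x,r,s)\rangle\,q_{rs}(ds').$$
This is at most $W(x,s)-\Phi(h,x,s)$ if and only if (1) holds.

(b) Give the other players team transfers, and set
$$z_i(h,\theta)=-\sum_{j\ne i}v_j(\theta_j,a^*(\theta))+\Phi(h,\theta)-\delta\int\Phi((h,\theta),\theta')P(d\theta'|\theta,a^*(\theta)).\tag{7}$$
These transfers are bounded, and their expected discounted sum telescopes to $\Phi-\sum_{j\ne i}V_j$. By the calculation in (a), inequality (1) rules out profitable one-period deviations. The unimprovability principle rules out all others. *Q.E.D.*

**Proof of Lemma 2:** For each $\varepsilon>0$, the set $X$ has a countable Borel partition whose cells each lie within $d$-distance $\varepsilon$ of a point of $X_0$. Given $\nu\in\mathcal M$, move the mass of finitely many cells to these points and the small remainder to $x_0$. Since $d$ is bounded, this shows that the members of $\mathcal M$ with finite support in $X_0$ and rational weights are dense for $\|\cdot\|$. Enumerate them as $\nu_1,\nu_2,\dots$.

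We show by induction that $N_t(\cdot,s)$ is sublinear, that $0\le N_t(\nu,s)\le\|\nu\|$, and that $N_t(\nu,\cdot)$ is lower semianalytic. This is clear for $t=0$. If it holds for $t$, then $N_t(\cdot,s')$ is 1-Lipschitz, so
$$N_t(\nu,s')=\inf_j\{N_t(\nu_j,s')+\|\nu-\nu_j\|\}.$$
The seminorm is a supremum over a countable dense subset of $\mathcal C$, so it is Borel along Borel families of measures. The last integrand in (3) is thus lower semianalytic jointly in $s$, $s'$, and the finitely many points and weights that describe the pool. By (F1), $c_t$ and $N_{t+1}(\nu,\cdot)$ are well defined and lower semianalytic. Scaling and concatenating lists gives sublinearity. Costs are nonnegative, and the empty list gives the upper bound.

Since $N_1\le N_0$ and the recursion is monotone, the $N_t$ decrease. The limit $N$ inherits the three properties. Dominated convergence in $N_{t+1}(\partial b,s)\le c_t(b,s)$ gives $N(\partial b,s)\le c(b,s)$.

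Fix $\nu$ and $s$. By the Hahn–Banach theorem, there is a linear functional $\Lambda\le N(\cdot,s)$ on $\mathcal M$ with $\Lambda(\nu)=N(\nu,s)$. Put $f(x)=\Lambda([x]-[x_0])$. Since $|\Lambda|\le\|\cdot\|$, we have $f\in\mathcal C$. The continuous functionals $\Lambda$ and $\langle f,\cdot\rangle$ agree on every $\nu_j$, hence on $\mathcal M$. Thus $f\in K(s)$ and $\langle f,\nu\rangle=N(\nu,s)$. *Q.E.D.*

**Proof of Lemma 3:** We first find the joint distribution of the continuation, then select it measurably, and finally disintegrate it. The argument is a parametrized form of a construction of Strassen (1965).

Let $Y=\prod_j[0,\|\nu_j\|]$ and $e(s)=(N(\nu_j,s))_j\in Y$. The set
$$\Gamma=\{(e,g)\in Y\times\mathcal C:\langle g,\nu_j\rangle\le e_j\text{ for all }j\}$$
is compact and metrizable. Its sections $\Gamma_e$ are convex and contain $0$, and $\Gamma_{e(s)}=K(s)$ by density of the $\nu_j$. Let $\tau_{rs}$ be the law of $e(s')$ under $q_{rs}$. By (F1), it is universally measurable in $(r,s)$.

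For a probability measure $\pi$ on $\Gamma$, let $\bar\pi\in\mathcal C$ be the pointwise mean of $g$. For each $\nu$, the quantity $\langle\bar\pi,\nu\rangle=\int\langle g,\nu\rangle\,d\pi$ is affine and weakly continuous in $\pi$.

*Step 1: existence.* Fix $r,s$ and $f\in K(s)$. Put $u(x)=\ell(x,r,s)-f(x)+f(r)$. Let $\Pi$ be the compact convex set of probability measures on $\Gamma$ with first marginal $\tau_{rs}$. We claim that some $\pi\in\Pi$ satisfies
$$u(x)+\delta\langle\bar\pi,\Delta(x,r,s)\rangle\ge0\quad\text{for all }x\in X.\tag{8}$$

For any $\nu$, (F2) gives a Borel maximizer of $\langle g,\nu\rangle$ over $g\in\Gamma_e$. Together with Lemma 2, this yields
$$\max_{\pi\in\Pi}\langle\bar\pi,\nu\rangle=\int N(\nu,s')\,q_{rs}(ds').$$
Let $\mu$ be a finitely supported probability measure and put $b=(\mu,r)$. The maximum over $\Pi$ of the $\mu$-average of the left side of (8) is then
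$$c(b,s)-\langle f,\partial b\rangle\ge c(b,s)-N(\partial b,s)\ge0.$$
By (F4), any finite number of the inequalities (8) can be satisfied simultaneously. Compactness of $\Pi$ proves the claim.

*Step 2: selection.* For arbitrary $(f,r,s)$, with $u$ defined as above, put
$$w_j(f,r,s)=\inf_x\{u(x)+\|\nu_j+\delta\Delta(x,r,s)\|\}.$$
These functions are finite, and they are universally measurable by (F1). Condition (8) implies $\langle\bar\pi,\nu_j\rangle\le w_j$ for all $j$. The converse follows by letting $\nu_j$ approach $-\delta\Delta(x,r,s)$.

Consider the triples $(\tau,w,\pi)$ in which $w\in\mathbb R^{\mathbb N}$, $\pi$ is a probability measure on $\Gamma$ with first marginal $\tau$, and $\langle\bar\pi,\nu_j\rangle\le w_j$ for all $j$. They form a closed set, and $\pi$ ranges over a compact metric space. By (F2), we can select $\pi$ as a Borel function of $(\tau,w)$, assigning a fixed value when no solution exists. Substituting $(\tau_{rs},w(f,r,s))$ gives a universally measurable map $\pi(f,r,s)$. By Step 1, it has first marginal $\tau_{rs}$ and satisfies (8) whenever $f\in K(s)$.

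*Step 3: disintegration.* By (F3), the conditional mean $\hat g(\pi,e)\in\mathcal C$ of $g$ given $e$ has a version that is jointly Borel. For each $\pi$ it lies in $\Gamma_e$ almost surely, since $\Gamma_e$ is defined by countably many linear inequalities. Reset it to $0$ wherever it does not. Put
$$G(f,r,s,s')=\hat g\bigl(\pi(f,r,s),e(s')\bigr).$$
This map is universally measurable and takes values in $\Gamma_{e(s')}=K(s')$. If $f\in K(s)$ and $\pi=\pi(f,r,s)$, then
$$\int\langle G(f,r,s,s'),\nu\rangle\,q_{rs}(ds')=\langle\bar\pi,\nu\rangle\quad\text{for every }\nu\in\mathcal M.$$
Hence (8) is the required inequality. *Q.E.D.*
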